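\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{Beyond Worst-Case Thresholds:\\ Influence Maximization with Slack on Hierarchical Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ seeds to maximize a threshold cascade on an $N$-vertex \emph{hierarchical blockmodel}. Schoenebeck and Tao proved that it is NP-hard to approximate within $N^{1-\delta}$, even if all thresholds are equal. We ask whether this hardness survives a small \emph{slack}: the algorithm's seeds face thresholds lowered by a factor $1-\eps$, and are compared with the optimum for the original thresholds.

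First, we show that with slack the optimum can be matched in full, using no extra seeds, on a hierarchy of any depth. If the thresholds are within a constant factor of each other, this takes time $2^{\tilde O(1/\eps)}N^{1+o(1)}k$. For fixed $\eps$, it takes time $N^{O((\log\log N)^5)}$ if they are within a polynomial factor, and quasi-polynomial time in general. Under the Exponential Time Hypothesis, the exponent $1/\eps$ is optimal up to logarithmic factors.

Second, we separate two kinds of noise, without any slack. If each vertex draws its own threshold from $[1,1.01]$, the problem remains inapproximable. If all vertices share one such draw, the expected spread can be maximized in polynomial time up to an additive error of any constant fraction of $N$. We also extend the algorithm to stochastic hierarchical blockmodels whose thresholds are at least a large multiple of $\log N$.
\end{abstract}

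\section{Introduction}

In a \emph{threshold cascade}, an agent adopts a behavior once the influence of earlier adopters reaches her threshold. The \emph{influence maximization problem} (\textsc{InfMax}) asks for $k$ initial adopters, or seeds, that produce the largest cascade. When the expected spread is submodular, the greedy algorithm is a $(1-1/e)$-approximation~\cite{KKT,MR}. With fixed thresholds it is not submodular, and the problem is NP-hard to approximate within $N^{1-\delta}$ for every $\delta>0$~\cite{KKT}.

Schoenebeck and Tao~\cite{ST} asked whether a simple community structure helps. In their \emph{hierarchical blockmodel}, the communities form a tree, and the tie between two agents depends only on the smallest community containing both. They proved that the $N^{1-\delta}$ hardness persists, even when all thresholds equal $1$. They also solved the variant in which influence between sibling communities runs in one direction only, and concluded that the obstacle is influence passing back and forth.

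Their hard instances have a second feature. A successful cascade reaches thresholds exactly, and an unsuccessful one misses by an inverse polynomial amount. Thresholds in applications are hardly known to such precision.

\medskip\noindent
\textbf{Key Question: Does the hardness of influence maximization on hierarchical blockmodels survive a small change in the thresholds? How small must the change be?}
\medskip

On general graphs it survives a large change. The problem is hard to approximate within a polynomial factor on unweighted graphs with all thresholds equal to $2$~\cite[Theorem~4]{ST}, and there lowering the thresholds by $49\%$ has no effect. We show that hierarchical blockmodels are different: their structure does help, as soon as thresholds are treated as approximate.

\subsection{Our Results}

An \emph{$\eps$-slack solution} is a set of at most $k$ seeds that, with all thresholds multiplied by $1-\eps$, infects at least as many vertices as the best $k$ seeds do with the original thresholds. Let $\rho$ be the ratio of the largest to the smallest finite threshold.

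Our main result (Section~\ref{sec:alg}) is a deterministic algorithm that finds an $\eps$-slack solution. It does not restrict the direction of influence, the depth of the hierarchy, or the duration of the cascade. Section~\ref{sec:hard} gives lower bounds under the Exponential Time Hypothesis (ETH).

\begin{center}
\begin{tabular}{lll}
\hline
thresholds & running time & impossible under ETH\\
\hline
$\rho=O(1)$ & $2^{O(\eps^{-1}\log^5\eps^{-1})}N^{1+o(1)}k$ & $2^{o(1/\eps)}N^{O(1)}$\\
$\rho=N^{O(1)}$ & $N^{O(\eps^{-1}\log^5(\eps^{-1}\log N))}$ & $f(\eps)N^{o(\eps^{-1}/\log\eps^{-1})}$\\
arbitrary & $2^{O(\eps^{-1}\log^5(N/\eps))}$ & as in the previous row\\
\hline
\end{tabular}
\end{center}

For equal thresholds this locates the precision at which hardness begins. With slack $(\log N)^{-c}$, the full optimum can be matched in polynomial time if $c<1$. If $c>1$, ETH forbids matching even an $N^{-(1-\delta)}$ fraction of it in polynomial time.

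Section~\ref{sec:noise} draws consequences that involve no slack. Let the thresholds be uniform on $[1,1+\nu]$ for a constant $\nu\in(0,1]$. If they are independent, it is NP-hard to tell an optimum of $N/3$ from one of $N^\delta$. If they all equal a single draw, the expected spread can be maximized within an additive $\zeta N$ in time $N^{1+o(1)}k$, for any constant $\zeta>0$. If that draw is revealed in advance, we obtain a $(1-\zeta)$-approximation with probability $1-\zeta$ in time $N^{O((\log\log N)^5)}$.

Finally, Section~\ref{sec:stoch} treats the stochastic hierarchical blockmodel with thresholds at least $\mathrm{poly}(1/\eps)\log N$. For fixed $\eps$ this includes the hard instances of~\cite{ST}. To compete with a seed-picker who sees the sampled graph, we also use $(1+\eps)k$ seeds.

\subsection{Related Work}

The closest algorithm is the one-way dynamic program of~\cite{ST}, which Angell and Schoenebeck~\cite{AS} developed into a heuristic for general graphs. It describes a community by one pair of numbers: the influence received from outside and the number of infections produced. We use a short list of such pairs, and the main work is to show that a short list suffices for two-way influence.

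Schoenebeck, Tao and Yu~\cite{STY} find asymptotically optimal seeds in stochastic hierarchical blockmodels. They assume a common constant threshold, a fixed tree with blocks of linear size, and separation and density conditions on the edge probabilities. Our stochastic result concerns larger thresholds and makes no assumption on the tree.

Exact algorithms for the related target set selection problem are known for bounded treewidth~\cite{BHLN}, and for bounded clique-width when either the number of rounds~\cite{CCGMV} or the largest threshold~\cite{Hartmann} is also bounded. None of these restrictions holds here. We know of no earlier result on threshold slack in hierarchical blockmodels.

We borrow several general ideas. Slack is a form of resource augmentation~\cite{KP}, and Section~\ref{sec:noise} is a smoothed analysis~\cite{SpT}. Passing from slack to a guarantee for most values of a parameter follows Young's loose competitiveness~\cite{Young}. Rounding monotone functions in a dynamic program is standard; see~\cite{HKLOS}. Lemma~\ref{lem:sketch} adapts the merge-and-reduce method of Bentley and Saxe~\cite{BS} and Munro and Paterson~\cite{MP}. Our reductions keep the design of~\cite{ST}, in which a cascade climbs through levels toward one huge block.

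\section{Preliminaries}

Logarithms are binary unless written $\ln$. Running times count arithmetic operations on numbers whose length is polynomial in the input size and $1/\eps$. We assume $N\ge2$ and $1\le k\le N$.

\begin{definition}[\cite{ST}]
A \emph{hierarchical blockmodel} $G=(V,T)$ consists of $N$ vertices and a full binary tree $T$ whose leaves partition $V$ into nonempty blocks. Each node $t$ has a weight $w(t)\ge0$, no smaller than that of its parent. Let $V(t)$ be the set of vertices below $t$. For $u\ne v$, the edge weight $w(u,v)$ is the weight of the deepest node $t$ with $u,v\in V(t)$.
\end{definition}

Nodes with more than two children may be allowed, since such a node can be replaced by a binary tree of nodes of the same weight.

For $v\notin J$, write $w(J,v)=\sum_{u\in J}w(u,v)$. Given thresholds $\theta\in(0,\infty]^V$, the cascade starts from a seed set $S$. In each round it infects every $v$ with $w(J,v)\ge\theta_v$, where $J$ is the currently infected set. Call $J$ \emph{$\theta$-closed} if $w(J,v)<\theta_v$ for all $v\notin J$. The final infected set $I^G_\theta(S)$ is the smallest $\theta$-closed set containing $S$. Put
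\[
\sigma^G_\theta(S)=|I^G_\theta(S)|,\qquad \OPT^G_\theta=\max_{|S|\le k}\sigma^G_\theta(S).
\]
We omit $G$ when it is clear. A number in place of $\theta$ means that every vertex has that threshold. The \emph{threshold ratio} $\rho$ is the largest finite threshold divided by the smallest. (If no threshold is finite, the problem is trivial.)

\begin{definition}
A set $S$ is an \emph{$\eps$-slack solution} if $|S|\le k$ and $\sigma_{(1-\eps)\theta}(S)\ge\OPT_\theta$.
\end{definition}

\section{Hierarchical Blockmodel Influence Maximization with Slack}\label{sec:alg}

\begin{theorem}\label{thm:main}
Given a hierarchical blockmodel, thresholds with ratio $\rho$, and $\eps\in(0,1/2]$, an $\eps$-slack solution can be found deterministically in time
\[
Nk\cdot 2^{O(\eps^{-1}\ell^5\log(2\rho))},\qquad\text{where }\ell=\log\bigl(\eps^{-1}\log(2N\rho)\bigr).
\]
For $\rho=O(1)$, this is $2^{O(\eps^{-1}\log^5\eps^{-1})}N^{1+o(1)}k$.
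\end{theorem}

The second bound follows from the first. If $1/\eps\le\sqrt{\log N}$, the exponent is $o(\log N)$; otherwise $\ell=O(\log\eps^{-1})$.

\paragraph{The High-level Ideas}
A community interacts with the rest of the graph through a monotone function, which maps the influence received from outside to the number of infections inside. We would like to replace this function by a staircase with few steps and enumerate the staircases.

The difficulty is that errors accumulate along the tree. Even after the depth is reduced to a polylogarithmic $H$, allowing an error of $\eps/H$ at each level calls for $H/\eps$ steps, which is too many to enumerate in polynomial time. We instead treat the ancestors of a community as a data stream and summarize their influence by merge-and-reduce. Each ancestor's contribution to the summary is then rounded only $O(\log H)$ times. For $\rho=O(1)$, this leaves $O(\eps^{-1}\ell^3)$ steps, however often influence enters and leaves the community.

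Throughout this section, $\alpha=\eps/5$. We scale the instance so that all finite thresholds lie in $[1,\rho]$.

\subsection{Making the Tree Shallow}

\begin{lemma}\label{lem:shallow}
One can compute a full binary hierarchy tree whose leaves are single vertices and whose depth is $O(\alpha^{-1}\log(N\rho/\alpha)\log N)$, with edge weights $w'\le w$, such that for all $v\notin J$,
\[
w(J,v)\ge\theta_v\quad\Longrightarrow\quad w'(J,v)\ge(1-2\alpha)\theta_v.
\]
\end{lemma}
\begin{proof}
Cap all weights at $\rho$. Replace those below $\alpha/N$ by $0$, and round the others down to the form $(\alpha/N)(1+\alpha)^i$. This preserves the monotonicity of the node weights. Capping preserves the inequality $w(J,v)\ge\theta_v$, and the other two steps leave at least $(\theta_v-\alpha)/(1+\alpha)\ge(1-2\alpha)\theta_v$.

Contract every tree edge whose ends have equal weight, and attach each vertex as a child of the node that now holds its block. The depth is at most the number of distinct weights, which is $O(\alpha^{-1}\log(N\rho/\alpha))$. Finally, suppress nodes with one child and replace each other internal node by a balanced binary tree on its children.
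\end{proof}

We work on this tree from now on. Let $h$ be the least integer such that $H=2^h-1$ is at least the depth, so $h=O(\ell)$. For an internal node $t$, let $\lambda_t\ge0$ be its weight minus its parent's weight; at the root, $\lambda_t$ is the weight itself. Write $s\succ t$ if $s$ is a proper ancestor of $t$. Then
\begin{equation}\label{eq:telescope}
w'(J,v)=\sum_{t\succ v}\lambda_t\,|J\cap V(t)|\qquad(v\notin J).
\end{equation}

We round counts to a fine grid $\cC$ and influences to a coarse grid $\cA$. With $i$ ranging over the nonnegative integers, set
\[
\cC=\{0\}\cup\Bigl(\bigl\{(1+\tfrac\alpha H)^i\bigr\}\cap[0,N]\Bigr),\qquad
\cA=\{0\}\cup\Bigl(\bigl\{\tfrac{\alpha}{2H}(1+\tfrac\alpha h)^i\bigr\}\cap[0,\rho]\Bigr).
\]
Write $\lfloor z\rfloor_\cC$ and $\lfloor z\rfloor_\cA$ for the largest grid element not exceeding $z$. Let $\cX$ be the set of sums of $h$ elements of $\cA$, with repetition allowed, and let $K=h|\cA|$. Since $|\cA|=O(\eps^{-1}\ell^2\log(2\rho))$, we have
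\begin{equation}\label{eq:sizes}
K=O(\eps^{-1}\ell^3\log(2\rho)),\qquad \log|\cX|=O(\ell^2),\qquad \log|\cC|=O(\ell).
\end{equation}

\subsection{Summarizing the Influence of the Ancestors}

In the next lemma, the argument of each function is a round of the cascade, and inequalities hold pointwise.

\begin{lemma}\label{lem:sketch}
Suppose each internal node $t$ has a nondecreasing function $a_t:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$. Then every node $t$ can be given a nondecreasing function $g_t:\mathbb Z_{\ge0}\to\cX$ taking at most $K$ distinct values, such that
\begin{enumerate}
\item $g_{\mathrm{root}}=0$, and $g_{t'}\le g_t+a_t$ whenever $t'$ is a child of $t$;
\item $g_t\ge(1-\alpha)\min\{\rho,\sum_{s\succ t}a_s\}-\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_1,\dots,t_d$ be the proper ancestors of $t$, starting from the root. A \emph{dyadic interval} is a set of the form $\{i2^j+1,\dots,(i+1)2^j\}$. For dyadic intervals inside $\{1,\dots,d\}$, define
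\[
s_{\{i\}}=\lfloor a_{t_i}\rfloor_\cA,\qquad s_B=\lfloor s_{B'}+s_{B''}\rfloor_\cA,
\]
where $B'$ and $B''$ are the halves of $B$. The binary expansion of $d$ splits $\{1,\dots,d\}$ into at most $h$ dyadic intervals of decreasing lengths. Let $g_t$ be the sum of their functions $s_B$. Each $s_B$ is nondecreasing and changes value at most $|\cA|-1$ times. Thus $g_t$ is nondecreasing and takes at most $K$ values, all in $\cX$.

For a child $t'$ of $t$, the list of ancestors gains $t_{d+1}=t$. For some $j\ge0$, the last $j$ intervals, of lengths $2^{j-1},\dots,1$, merge with $\{d+1\}$ into one interval $B$. The other intervals are unchanged. All rounding is downward, so $s_B$ is at most $a_t$ plus the functions of those $j$ intervals. This proves (1).

For (2), put $\beta=1+\alpha/h$ and $u=\alpha/(2H)$, so that $\lfloor z\rfloor_\cA\ge\min\{\rho,z\}/\beta-u$. The map $z\mapsto\min\{\rho,z\}$ is subadditive. Induction on $j$ therefore gives, for $|B|=2^j$,
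\[
s_B\ge\beta^{-(j+1)}\min\Bigl\{\rho,\sum_{i\in B}a_{t_i}\Bigr\}-(2|B|-1)u.
\]
Here $j+1\le h$ and $\beta^{-h}\ge1-\alpha$. Sum over the intervals, using subadditivity again and $2du\le\alpha$.
\end{proof}

\subsection{Certificates}

A \emph{profile} is a function on $\mathbb R_{\ge0}$ of the form
\[
p(x)=\max\bigl(\{0\}\cup\{y_i:x_i\le x\}\bigr),
\]
given by at most $K$ pairs $(x_i,y_i)\in\cX\times\cC$. A \emph{label} is a pair $(p,c)$ consisting of a profile and a number $c\in\cX$. Informally, the profile promises $p(x)$ infections in a community if its ancestors supply influence $x$. The number $c$ is a lower bound on what they eventually supply. It allows us to count the final infections without rounding.

\begin{definition}\label{def:cert}
A \emph{certificate} for a seed set $S$ assigns a label $(p_t,c_t)$ to each node so that the following hold.
\begin{enumerate}
\item[(a)] $c_{\mathrm{root}}=0$.
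\item[(b)] At each leaf $v$, we have $p_v\le1$. If $v\notin S$, then $p_v(x)=0$ for all $x<(1-\eps)\theta_v$.
\item[(c)] At each internal node $t$ with children $L$ and $R$, for all $x,y\ge0$,
\[
p_L(x+\lambda_ty)+p_R(x+\lambda_ty)\le y\quad\Longrightarrow\quad p_t(x)\le y.
\]
\item[(d)] At each such node, $c_L,c_R\le c_t+\lambda_tp_t(c_t)$.
\end{enumerate}
A vertex $v$ is \emph{counted} if $v\in S$ or $c_v\ge(1-\eps)\theta_v$.
\end{definition}

\begin{lemma}\label{lem:cert}
For every seed set $S$,
\begin{enumerate}
\item every vertex counted by a certificate for $S$ belongs to $I_{(1-\eps)\theta}(S)$;
\item some certificate for $S$ counts every vertex of $I_\theta(S)$.
\end{enumerate}
Both cascades use the original weights $w$.
\end{lemma}

\begin{proof}[Proof of (1)]
Let $J=I_{(1-\eps)\theta}(S)$, $y_t=|J\cap V(t)|$ and $x_t=\sum_{s\succ t}\lambda_sy_s$. By \eqref{eq:telescope},
\begin{equation}\label{eq:outside}
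x_v=w'(J,v)\le w(J,v)<(1-\eps)\theta_v\qquad(v\notin J).
\end{equation}
We first show $p_t(x_t)\le y_t$, from the leaves up. At a leaf this follows from (b) and \eqref{eq:outside}. At an internal node, $x_L=x_R=x_t+\lambda_ty_t$ and $p_L(x_L)+p_R(x_R)\le y_L+y_R=y_t$, so (c) applies.

Next, $c_t\le x_t$, from the root down. This holds at the root by (a), and (d) gives
\[
c_L,c_R\le c_t+\lambda_tp_t(c_t)\le x_t+\lambda_tp_t(x_t)\le x_t+\lambda_ty_t.
\]
By \eqref{eq:outside}, no vertex outside $J$ is counted.
\end{proof}

\begin{proof}[Proof of (2)]
Let $I_0=\emptyset$ and $I_1=S$, and let $I_2,I_3,\dots$ be the successive infected sets under thresholds $\theta$. Then $I_N=I_{N+1}=I_\theta(S)$. Define rounded counts by
\[
m_v(\tau)=\mathbf 1[v\in I_\tau],\qquad m_t(\tau)=\lfloor m_L(\tau)+m_R(\tau)\rfloor_\cC.
\]
These are nondecreasing in $\tau$. Each number being rounded is $0$ or lies in $[1,N]$, so each level loses a factor of at most $1+\alpha/H$. Hence $m_t(\tau)\ge(1-\alpha)|I_\tau\cap V(t)|$.

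Apply Lemma~\ref{lem:sketch} with $a_t=\lambda_tm_t$, and set
\begin{equation}\label{eq:labels}
p_t(x)=\max\bigl(\{0\}\cup\{m_t(\tau+1):g_t(\tau)\le x\}\bigr),\qquad c_t=g_t(N).
\end{equation}
This $p_t$ is a profile, with one pair for each value of $g_t$. Condition (a) is immediate.

Suppose $v\notin S$ and $v\in I_{\tau+1}\setminus I_\tau$. By Lemma~\ref{lem:shallow} and \eqref{eq:telescope}, $\sum_{t\succ v}a_t(\tau)\ge(1-3\alpha)\theta_v$. Since $1\le\theta_v\le\rho$,
\[
g_v(\tau)\ge(1-\alpha)(1-3\alpha)\theta_v-\alpha\ge(1-\eps)\theta_v.
\]
The same bound holds at all later times. This proves (b), and shows that every vertex of $I_\theta(S)$ is counted.

For (c), let $x,y$ satisfy its premise, and let $g_t(\tau)\le x$. We show $m_t(j)\le y$ for $j=0,\dots,\tau+1$ by induction. We have $m_t(0)=0$. If $j\le\tau$ and $m_t(j)\le y$, then
\[
g_L(j),\,g_R(j)\le g_t(j)+\lambda_tm_t(j)\le x+\lambda_ty.
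\]
By \eqref{eq:labels} for the two children,
\[
m_t(j+1)\le m_L(j+1)+m_R(j+1)\le p_L(x+\lambda_ty)+p_R(x+\lambda_ty)\le y.
\]
So $m_t(\tau+1)\le y$ for every such $\tau$, which means $p_t(x)\le y$.

Finally, $p_t(c_t)\ge m_t(N)$, so (d) follows from Lemma~\ref{lem:sketch}(1) at time $N$.
\end{proof}

\subsection{A Dynamic Programming Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We find a set $S$ with $|S|\le k$ and a certificate for it that together maximize the number of counted vertices. By Lemma~\ref{lem:cert}(2), this number is at least $\OPT_\theta$. By Lemma~\ref{lem:cert}(1), it is at most $\sigma_{(1-\eps)\theta}(S)$.

Conditions (c) and (d) can be tested for three given labels in time polynomial in $K$. For fixed $x$, the least $y$ satisfying the premise of (c) is found by iterating $y\leftarrow p_L(x+\lambda_ty)+p_R(x+\lambda_ty)$ from $y=0$. This takes $O(K)$ iterations, as $p_L+p_R$ takes at most $2K+1$ values. The least $y$ is nondecreasing in $x$, so it suffices to test the at most $K$ points $x_i$ that define $p_t$.

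For a node $t$, a label $\Lambda$ and $0\le i\le\min\{k,|V(t)|\}$, consider all choices of $i$ seeds in $V(t)$ and all labelings of the subtree that satisfy (b)--(d) and give $t$ the label $\Lambda$. Let $F[t,\Lambda,i]$ be the largest number of counted vertices among them, or $-\infty$ if there are none. At a leaf this is read off Definition~\ref{def:cert}. At an internal node,
\[
F[t,\Lambda,i]=\max\bigl\{F[L,\Lambda_L,i_L]+F[R,\Lambda_R,i_R]\bigr\},
\]
where $i_L+i_R=i$ and $(\Lambda,\Lambda_L,\Lambda_R)$ satisfies (c) and (d). We take the best root entry satisfying (a) and trace back its seeds.

By \eqref{eq:sizes}, there are at most $|\cX|(|\cX||\cC|)^K=2^{O(\eps^{-1}\ell^5\log(2\rho))}$ labels. The number of triples $(t,i_L,i_R)$ is $O(Nk)$. Indeed, a triple with $i_L,i_R\ge1$ is determined by the $i_L$-th last leaf below $L$ and the $i_R$-th leaf below $R$, and these are fewer than $2k$ apart in the left-to-right order. The time bound follows.
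\end{proof}

\begin{remark}\label{rem:multi}
One seed set can serve $r$ threshold vectors $\theta^1,\dots,\theta^r$. Let $\rho$ be the ratio over all their finite entries, so that Lemma~\ref{lem:shallow} gives a single tree for all of them. Give each node $r$ labels, one for each vector, and maximize the total of the $r$ counts. This multiplies the exponent in Theorem~\ref{thm:main} by $r$. By Lemma~\ref{lem:cert}, the output satisfies $\sum_j\sigma_{(1-\eps)\theta^j}(S)\ge\sum_j\sigma_{\theta^j}(S^*)$ for every $S^*$ with $|S^*|\le k$.
\end{remark}

The dependence on $\rho$ can be removed at a quasi-polynomial cost.

\begin{proposition}\label{prop:any}
For arbitrary thresholds and $\eps\in(0,1/2]$, an $\eps$-slack solution can be found in time $2^{O(\eps^{-1}\log^5(N/\eps))}$.
\end{proposition}
\begin{proof}
Skip Lemma~\ref{lem:shallow} and only split the blocks into single vertices. The depth is at most $N$, so $h=O(\log N)$. In Lemma~\ref{lem:sketch}, round each positive number down to an integer power of $1+\alpha/h$, with no cutoffs. Then $(1-\alpha)a_B\le s_B\le a_B$, where $a_B=\sum_{i\in B}\lambda_{t_i}m_{t_i}$. Property (1) is unchanged, and (2) becomes $g_t\ge(1-\alpha)\sum_{s\succ t}a_s$. It remains to bound the number of labels needed in \eqref{eq:labels}.

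Each rounded count is $0$ or lies in $[1,N]$. So each nonzero value of $s_B$ lies in $[\lambda_s/2,N^2\lambda_s]$ for some node $s$. Let $\cA$ consist of $0$ and the powers in these intervals. Then $\log(|\cX||\cC|)=O(\log^2(N/\eps))$.

The profile $p_t$ depends only on the times $\tau$ with $m_t(\tau+1)>0$. At all such times but the first, every ancestor of $t$ has a rounded count in $[1,N]$. Over these times each $s_B$ varies by a factor of at most $2N$, so it takes $O(h\alpha^{-1}\log N)$ values. Hence $K=O(\eps^{-1}\log^3N)$ pairs suffice. The rest of the proof of Theorem~\ref{thm:main} applies as written.
\end{proof}

\section{Hardness for Small Slack}\label{sec:hard}

We reduce from \textsc{Partition Into Triangles} on graphs of maximum degree four. Van Rooij, van Kooten Niekerk and Bodlaender~\cite{RKB} proved that it is NP-complete, and that it has no subexponential-time algorithm under ETH~\cite{IPZ}: for some $c>0$, it cannot be solved in time $O(2^{cn})$ on $n$-vertex graphs.

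We call the $n=3q$ vertices of this graph \emph{elements}, numbered $1,\dots,n$, and call its triangles $A_1,\dots,A_m$ \emph{triples}. Each element is in at most six triples. A \textsf{YES} instance is one with an \emph{exact cover}, that is, $q$ triples containing every element once.

\subsection{Equal Thresholds}\label{sec:unit}

\begin{theorem}\label{thm:unit}
Assume ETH, and fix $\delta\in(0,1)$. Consider algorithms that, given a hierarchical blockmodel with all thresholds $1$, return at most $k$ seeds $S$ with $\sigma_{1-\eps}(S)\ge\OPT_1/N^{1-\delta}$. No such algorithm runs in time $2^{o(1/\eps)}N^{O(1)}$. For a constant $c>1$, none runs in polynomial time with $\eps=(\log N)^{-c}$.
\end{theorem}

\paragraph{The Reduction}
Set
\[
k=q+1,\qquad \eta=\frac1{100k},\qquad \eps=\frac\eta2,\qquad \kappa=\frac{\eta}{4k},\qquad M=\eta^{-4}.
\]
For each triple $A_i=\{a<b<c\}$, create a \emph{branch} of seven blocks $B_{i0},\dots,B_{i6}$ with $M$ vertices each. Give these blocks the increasing \emph{times}
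\[
(\tau_{i0},\dots,\tau_{i6})=(0,\ a,\ b,\ c,\ 2n+1-c,\ 2n+1-b,\ 2n+1-a).
\]
The cascade will thus scan the elements forward and then backward. An extra branch $0$ has a block $B_{00}$ of size $M$ and time $0$, and a huge block $B_{01}$ of time $2n+1$. The size of $B_{01}$ is any number for which $|B_{01}|\ge N/2$ and $8kM\le N^\delta/4$. A size polynomial in $n$ suffices.

Every pair of vertices has base weight $\eta/M$. A pair inside branch $i$ has the following additional weight:
\begin{itemize}
\item $2$, if both vertices are in $B_{i0}$;
\item $\kappa$, if both are in the same block $B_{ir}$ with $r\ge1$;
\item $\beta_{ir}=\dfrac{1-(k+\tau_{ir}-1)\eta}{rM}$, if one is in $B_{ir}$ and the other is in $B_{is}$ with $s<r$.
\end{itemize}
Since $k+2n\le7k$, we have $0<\beta_{ir}\le1/M\le\kappa$. Also, $\beta_{ir}$ decreases with $r$. So this is a hierarchical blockmodel, whose communities are the blocks, the sets $B_{i0}\cup\dots\cup B_{ir}$, and $V$.

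\paragraph{The Reduction Correctness}

\begin{lemma}\label{lem:gap}
(1) A \textsf{YES} instance gives $\OPT_1\ge N/2$. (2) A \textsf{NO} instance gives $\OPT_{1-\eps}\le N^\delta/4$.
\end{lemma}
\begin{proof}[Proof of (1)]
Choose branch $0$ and the branches of an exact cover. Put one seed in each of their blocks $B_{i0}$, which infects those $k$ blocks. Each time $\tau\in\{1,\dots,2n+1\}$ belongs to exactly one block $B_{ir}$ of the chosen branches. Once their $k+\tau-1$ earlier blocks are infected, each vertex of $B_{ir}$ receives at least
\[
(k+\tau-1)\eta+rM\beta_{ir}=1.
\]
By induction on $\tau$, the cascade infects $B_{01}$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $|S|\le k$, and let $P$ be the set of branches $i$ with a seed in $B_{i0}$. If $0\notin P$, put $\tau^*=\infty$.

If $0\in P$, then $P$ contains at most $q$ triples. We claim that for some $\tau^*\in\{1,\dots,2n\}$, the branches in $P$ have fewer than $\tau^*$ blocks with times in $[1,\tau^*]$. Suppose not, and let $z_j$ count the incidences between these triples and the elements $1,\dots,j$. Time $j\le n$ gives $z_j\ge j$, and hence $z_n=n$. Time $2n-j$ gives $n+(n-z_j)\ge2n-j$. So $z_j=j$ for all $j$, and the triples form an exact cover, a contradiction.

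In either case, let $J_0$ be the union of the blocks of $P$ with time at most $\tau^*$. It consists of at most $7k$ blocks of size $M$. We show that $J=J_0\cup S$ is $(1-\eps)$-closed.

Let $v\notin J$. No seed outside $J_0$ lies in a block $B_{i0}$, so these seeds give $v$ at most $k(\kappa+\eta/M)<\eta/2$. If the branch of $v$ is not in $P$, then $w(J_0,v)\le7k\eta=0.07$. Otherwise $v\in B_{ir}$ with $i\in P$, the time $\tau^*$ is finite, and $\tau_{ir}\ge\tau^*+1$. Then
\[
w(J_0,v)\le(k+\tau^*-1)\eta+rM\beta_{ir}\le1-\eta.
\]
In both cases $w(J,v)<1-\eps$. Thus $\sigma_{1-\eps}(S)\le|J|\le8kM\le N^\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
By Lemma~\ref{lem:gap}, the returned set has $\sigma_{1-\eps}(S)\ge N^\delta/2$ exactly on \textsf{YES} instances. Since $1/\eps=200k=O(n)$, the first claim follows. For the second, enlarge $B_{01}$ so that $\log N=\lceil(200k)^{1/c}\rceil$, which is possible for large $n$. Then $(\log N)^{-c}\le1/(200k)$ and $N=2^{o(n)}$.
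\end{proof}

\subsection{Unequal Thresholds}

The next theorem shows that the factor $\log(2\rho)$ in the exponent of Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:ratio}
Assume ETH. For no function $f$ can an $\eps$-slack solution be found in time $f(\eps)N^{o(\eps^{-1}/\log\eps^{-1})}$, even on hierarchical blockmodels with $\rho\le N^3$.
\end{theorem}

\paragraph{The Reduction}
We now check $d$ elements at each of many scales, where $d\ge2$ is a constant. Set $k=q$, $\eps=1/(30d)$, $D=1000d$ and $M=Dk$.

Properly color the input graph with five colors, so that the elements of each triple have distinct colors. Split the color classes into at most $n/d+5$ \emph{windows} in total, each with at most $d$ elements. For each color, form two \emph{epochs}. Both contain one \emph{stage} for each window of that color. A stage lists the elements of its window, in increasing order in the first epoch and in decreasing order in the second. Number the stages $1,\dots,z$, epoch by epoch, and let $d_j$ be the length of stage $j$.

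Define scales by $Y_1=M^3$ and $Y_{j+1}=DY_j$, except that $Y_{j+1}=Y_j^2$ if stage $j+1$ begins a new epoch. Let $b_j=Y_j/(10d)$. We create the following vertices.
\begin{itemize}
\item \emph{Ramps} $R_1,\dots,R_{z+1}$ with $|R_j|=Y_j$. The threshold is $1$ in $R_1$, and $Y_j+d_jb_j$ in $R_{j+1}$.
\item For each triple, a \emph{core} of $M$ vertices with threshold $N^3$.
\item For each stage $j$, each position $p\le d_j$, and each triple containing the element at that position, a \emph{block} of $b_j$ vertices with threshold $2Y_j+(p-1)b_j$.
\end{itemize}
Every pair has base weight $1$. A pair inside a core has additional weight $N^3$. Any other pair belonging to one triple has additional weight $Y_j/M$, where $j$ is the earlier of the two vertices' stages and the core counts as last. This is a hierarchical blockmodel: the core of a triple together with its blocks from stage $j$ onward forms a community.

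\paragraph{The Reduction Correctness}

\begin{lemma}\label{lem:gap2}
(1) A \textsf{YES} instance gives $\OPT_\theta\ge Y_{z+1}$. (2) A \textsf{NO} instance gives $\OPT_{(1-\eps)\theta}<Y_{z+1}$.
\end{lemma}
\begin{proof}[Proof of (1)]
Put one seed in the core of each triple of an exact cover. These cores and $R_1$ become infected. Suppose $R_j$ is infected. The cover has one block at each position $p$ of stage $j$. These blocks are infected in order, because each receives $Y_j$ from $R_j$, at least $Y_j$ from its core, and $(p-1)b_j$ from the preceding ones. Then $R_{j+1}$ is infected.
\end{proof}

\begin{proof}[Proof of (2)]
Let $|S|\le k$, and let $P$ be the set of triples with a seed in their core. For some stage $j$ and position $p$, the triples in $P$ have fewer than $p$ blocks at positions $1,\dots,p$ of stage $j$. Otherwise each window would have at least as many incidences with $P$ as it has elements. As there are at most $n$ incidences, equality would hold for every window. Its two stages would then force one incidence per element, giving an exact cover.

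Let $J$ consist of $S$, the cores of $P$, the ramps $R_1,\dots,R_j$, all blocks of stages before $j$, and the blocks of $P$ at positions $1,\dots,p$ of stage $j$. The ramp and blocks of a stage $i$ have at most $Y_i+6db_i\le2Y_i$ vertices. Hence the earlier stages, the seeds and the cores contribute at most $4Y_j/D+2kM\le b_j/10$ vertices to $J$, and
\[
|J|\le Y_j+pb_j-0.9\,b_j.
\]

Consider $v\notin J$ in a block of stage $i\ge j$. Through additional weights, it receives $Y_i$ from its core if its triple is in $P$, and nothing from its core otherwise. It receives at most $kY_i/M=Y_i/D$ from other seeds. Its triple has at most five earlier blocks. Each is in a stage $i'$ of an earlier epoch and contributes at most $Y_{i'}^2/M\le Y_i/D$. Therefore
\[
w(J,v)\le|J|+Y_i\cdot\mathbf 1[\text{the triple of }v\text{ is in }P]+b_i/10.
\]
We can now check every $v\notin J$.
\begin{itemize}
\item In a ramp, $v$ receives $|J|$ and has threshold at least $Y_j+pb_j$.
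\item In a stage-$j$ block of $P$, it receives at most $2Y_j+pb_j-0.8\,b_j$ and has threshold at least $2Y_j+pb_j$.
\item In any other block, of stage $i\ge j$, it receives at most $1.2\,Y_i$ and has threshold at least $2Y_i$.
\item In a core, which is then disjoint from $J$, it receives at most $2N^2$ and has threshold $N^3$.
\end{itemize}
Since $pb_j\le Y_j/10$, the relative shortfall is always at least $0.8\,b_j/(2.1\,Y_j)>\eps$. So $J$ is $(1-\eps)\theta$-closed, and $|J|<Y_{z+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
All thresholds lie in $[1,N^3]$. There are at most $2n/d+10$ stages and at most nine squarings, so $\log N=O(\log(nd)+(n/d)\log d)$, with an absolute constant. By Lemma~\ref{lem:gap2}, an algorithm as in the theorem would solve \textsc{Partition Into Triangles}, for each fixed $d$, in time $2^{c_dn}\mathrm{poly}(n)$, where $c_d\to0$ as $d\to\infty$. This contradicts ETH.
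\end{proof}

\section{Hierarchical Blockmodel with Noisy Thresholds}\label{sec:noise}

In this section there is no slack: the algorithm and the optimum have the same budget and face the same thresholds.

\begin{theorem}\label{thm:noise}
Fix $\nu\in(0,1]$ and $\delta,\zeta\in(0,1)$. Consider hierarchical blockmodels in which each threshold is uniform on $[1,1+\nu]$.
\begin{enumerate}
\item If the thresholds are independent, it is NP-hard to distinguish instances where some $k$ seeds have expected spread at least $N/3$ from instances where all have expected spread at most $N^\delta$.
\item If all thresholds equal one random $\xi$, drawn after the seeds are chosen, one can find at most $k$ seeds $S$ in time $N^{1+o(1)}k$ with
\[
\E\,\sigma_\xi(S)\ge\max_{|S^*|\le k}\E\,\sigma_\xi(S^*)-\zeta N.
\]
\item If this common $\xi$ is revealed first, one can find at most $k$ seeds $S$ in time $N^{O((\log\log N)^5)}$ such that $\sigma_\xi(S)\ge(1-\zeta)\OPT_\xi$ with probability at least $1-\zeta$ over $\xi$.
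\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
Take the polynomial-size instance of Section~\ref{sec:unit} and divide its weights by $1-\eps$. Equivalently, keep the weights and draw the thresholds from $[1-\eps,(1-\eps)(1+\nu)]$. In a \textsf{NO} instance, Lemma~\ref{lem:gap}(2) bounds the spread for every draw.

In a \textsf{YES} instance, each threshold is at most $2$, and is at most $1$ with probability at least $\eps=\eta/2$. By Chernoff and union bounds, with probability at least $1-(7m+2)e^{-\eta M/16}\ge2/3$, every block has at least $\eta M/4$ vertices of threshold at most $1$. When a block $B_{ir}$ with $r\ge1$ receives influence $1$ from outside, these vertices are infected. They add $\kappa\eta M/4\ge1$ to the influence on the rest of the block, which is then infected too. A seed in $B_{i0}$ still infects that block. So the proof of Lemma~\ref{lem:gap}(1) applies, and the expected spread is at least $N/3$.
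\end{proof}

\begin{proof}[Proof of (2)]
Let $r=\lceil2/\zeta\rceil$, $\xi_j=1+j\nu/r$ and $\eps=\nu/(3r)$. Then $(1-\eps)\xi_{j+1}\ge\xi_j$ for $j\le r$. Apply Remark~\ref{rem:multi} to the thresholds $\xi_2,\dots,\xi_{r+1}$. Since $r$, $\eps$ and $\rho$ are constants, this takes time $N^{1+o(1)}k$. The spread is nonincreasing in the threshold, so for any $S^*$ with $|S^*|\le k$,
\[
r\,\E\,\sigma_\xi(S)\ge\sum_{j=1}^r\sigma_{\xi_j}(S)\ge\sum_{j=2}^{r+1}\sigma_{\xi_j}(S^*)\ge\sum_{j=0}^{r-1}\sigma_{\xi_j}(S^*)-2N\ge r\,\E\,\sigma_\xi(S^*)-2N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (3)]
Let $\eps=\nu\zeta^2/(4\ln N)$. Apply Theorem~\ref{thm:main} with the common threshold $\xi/(1-\eps)\le\xi+4\eps$. This takes the stated time and gives $\sigma_\xi(S)\ge\OPT_{\xi+4\eps}$. The function $\phi(x)=\ln\OPT_x$ is nonincreasing with values in $[0,\ln N]$, so
\[
\E\bigl[\phi(\xi)-\phi(\xi+4\eps)\bigr]\le\frac1\nu\int_1^{1+4\eps}\phi(x)\,dx\le\zeta^2.
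\]
By Markov's inequality, the difference is at most $\zeta$ with probability at least $1-\zeta$. In that case $\sigma_\xi(S)\ge e^{-\zeta}\OPT_\xi\ge(1-\zeta)\OPT_\xi$.
\end{proof}

\section{Stochastic Hierarchical Blockmodel Influence Maximization with Slack}\label{sec:stoch}

Let $\bar G$ be a hierarchical blockmodel with weights in $[0,1]$. The \emph{stochastic hierarchical blockmodel} draws an unweighted graph $G$ by including each edge independently, with probability equal to its weight in $\bar G$. A vertex $v$ is infected once it has at least $\theta_v$ infected neighbors. As in~\cite{ST}, the optimal seeds may be chosen before $G$ is drawn (\emph{pre-sampling}) or after (\emph{post-sampling}).

\begin{theorem}\label{thm:stoch}
Let $\eps\in(0,1/4]$. Within the time bound of Theorem~\ref{thm:main}, and without seeing $G$, one can find a seed set $S$ with either of the following guarantees.
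\begin{enumerate}
\item (Pre-sampling.) If all thresholds are at least $12\eps^{-2}\ln N$, then $|S|\le k$ and
\[
\E\,\sigma^G_{(1-3\eps)\theta}(S)\ge\max_{|S^*|\le k}\E\,\sigma^G_\theta(S^*)-2/N.
\]
\item (Post-sampling.) If all thresholds are at least $12\eps^{-3}\ln N$, then $|S|\le(1+\eps)k$, and $\sigma^G_{(1-3\eps)\theta}(S)\ge\OPT^G_\theta$ with probability at least $1-2/N^2$.
\end{enumerate}
\end{theorem}

Thresholds above $N$ can be made infinite without changing either optimum. So for fixed $\eps$, time $N^{O((\log\log N)^5)}$ always suffices. The hard instances of~\cite[Theorems~2 and~3]{ST} have thresholds $N^{\Omega(1)}$, and so they satisfy both hypotheses for large $N$.

\paragraph{Good Samplings}
We use two Chernoff bounds for a sum $Z$ of independent indicators. If $\E Z\ge y$, then $\Pr[Z<(1-\eps)y]\le e^{-\eps^2y/2}$. If $\E Z\le(1-\eps)y$, then $\Pr[Z\ge y]\le e^{-\eps^2y/2}$.

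\begin{lemma}\label{lem:fixed}
Fix $S$, and suppose all thresholds are at least $6\eps^{-2}\ln N$. Each of the inclusions
\[
I^{\bar G}_\theta(S)\subseteq I^G_{(1-\eps)\theta}(S),\qquad I^G_\theta(S)\subseteq I^{\bar G}_{(1-\eps)\theta}(S)
\]
holds with probability at least $1-N^{-2}$.
\end{lemma}
\begin{proof}
Order $I^{\bar G}_\theta(S)$ by time of infection. In expectation, each non-seed $v$ in this set has at least $\theta_v$ neighbors in $G$ among its predecessors. It has fewer than $(1-\eps)\theta_v$ with probability at most $N^{-3}$. If this happens for no $v$, the first inclusion follows by induction.

For the second, let $J=I^{\bar G}_{(1-\eps)\theta}(S)$. Each $v\notin J$ has at least $\theta_v$ neighbors in $J$ with probability at most $N^{-3}$. If no such $v$ does, $J$ is $\theta$-closed in $G$.
\end{proof}

A seed-picker who sees $G$ can exploit unusual vertices. The next lemma shows that there are few enough of them for us to seed them all.

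\begin{lemma}\label{lem:all}
Suppose all thresholds are at least $12\eps^{-3}\ln N$. With probability at least $1-N^{-2}$, every set $S^*$ of size $k$ has a set $U$ of size at most $\eps k$ with $I^G_\theta(S^*)\subseteq I^{\bar G}_{(1-\eps)\theta}(S^*\cup U)$.
\end{lemma}
\begin{proof}
Let $s=\lfloor\eps k\rfloor+1$. For a tuple $(S^*,u_1,\dots,u_s)$, let $J_i=I^{\bar G}_{(1-\eps)\theta}(S^*\cup\{u_1,\dots,u_i\})$. These sets do not depend on $G$. Call the tuple \emph{bad} if, for every $i$, the vertex $u_i$ lies outside $J_{i-1}$ and has at least $\theta_{u_i}$ neighbors in $J_{i-1}$ in the graph $G$.

The $i$-th condition concerns only pairs inside $J_i$, whereas later conditions concern pairs with an end outside $J_i$. So the conditions are independent. Each has probability at most $N^{-6/\eps}$, because $J_{i-1}$ is $(1-\eps)\theta$-closed in $\bar G$. There are at most $N^{k+s}\le N^{2s/\eps}$ tuples, so a bad one exists with probability at most $N^{-4s/\eps}\le N^{-2}$.

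Suppose none exists. Given $S^*$, choose $u_1,u_2,\dots$ satisfying these conditions for as long as possible. This stops after at most $s-1$ choices, at a set $J_i\supseteq S^*$ that is $\theta$-closed in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Let $k'=k$ in case (1), and $k'=\min\{N,\lfloor(1+\eps)k\rfloor\}$ in case (2). Let $W$ be the optimum on $\bar G$ with thresholds $(1-\eps)\theta$ and budget $k'$. Theorem~\ref{thm:main} gives $S$ with $|S|\le k'$ and $\sigma^{\bar G}_{(1-\eps)^2\theta}(S)\ge W$.

We have $(1-\eps)^2\ge1/2$ and $(1-\eps)^3\ge1-3\eps$. The first inclusion of Lemma~\ref{lem:fixed} therefore gives $\sigma^G_{(1-3\eps)\theta}(S)\ge W$ with probability at least $1-N^{-2}$. In particular, the expectation is at least $W-1/N$.

In case (1), the second inclusion gives $\E\,\sigma^G_\theta(S^*)\le W+1/N$ whenever $|S^*|\le k$. In case (2), Lemma~\ref{lem:all} gives $\OPT^G_\theta\le W$ with probability at least $1-N^{-2}$.
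\end{proof}

\section{Conclusion}

Two-way influence alone does not explain the inapproximability of \textsc{InfMax} on hierarchical blockmodels. The thresholds must also be enforced with high precision. For equal thresholds, and under ETH, the transition from matching the optimum in polynomial time to $N^{1-\delta}$-inapproximability occurs at slack $(\log N)^{-1\pm o(1)}$.

One gap remains in the main question. For fixed $\eps$ and a polynomial threshold ratio, our algorithm takes time $N^{O((\log\log N)^5)}$, while Theorem~\ref{thm:ratio} only forces the exponent to grow with $1/\eps$. Can an $\eps$-slack solution be found in polynomial time for every fixed $\eps$, with no assumption on the thresholds?

\end{document}
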